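# Information-optimal linear mixing in any dimension: a hidden Toda symmetry and broken time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a viscous fluid be mixed more cheaply by changing the pattern of the flow during stirring, and not only its amplitude? We answer this question for unbounded incompressible linear flows in any dimension $d\ge2$, measuring mixing by the mutual information between initial and final tracer positions. With the whole velocity gradient as the control, we find every protocol that is optimal at given duration and viscous dissipation. A fixed pattern that stretches half of the axes, rounded up or down, is always optimal. For $d\neq3$ there is no other optimum, up to rigid rotation. For $d=3$ the optima form a continuous family, generated by the cubic integral of the Toda lattice, whose generic member changes pattern as it runs. Time-reversal symmetry is broken by all optima in odd dimensions $d\ge5$, and by all but one for $d=3$. The sharp three-dimensional bound is explicit. It exceeds the planar bound at every nonzero dissipation and asymptotically lowers the energetic cost of erasing information by a quarter.

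---

At low Reynolds number, stirring alone is reversible, and a fluid forgets its initial state only because deformation amplifies the effect of diffusion [1]. Deformation costs viscous work, so it is natural to ask how a given amount of work is best spent. This problem has mostly been studied through norms of a prescribed concentration field [2,3]. The mutual information between the initial and final positions of a tracer [4] needs no such field, and has since been applied to stirring by microswimmers [5]. The underlying tracer entropy is known for steady linear flows [6].

Cocconi, Shi and Vilfan [7] optimised this measure exactly for planar flows $\mathbf v=\omega(t)\mathsf M\mathbf r$ with a prescribed pattern $\mathsf M$. At fixed dissipation the best amplitude $\omega(t)$ is an elliptic sine. It is symmetric in time, as are optimal protocols in several other stochastic systems [8]. They left open the extension to three dimensions and to matrix-valued controls, and asked whether a nonlinear control problem can break this symmetry spontaneously. Matrix controls with an integrable structure have appeared in the different problem of steering a noise-free covariance to a prescribed target [9].

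Here we ask whether it ever pays to change the pattern during mixing, and whether optimality determines the pattern at all. We settle both points for linear flows by classifying the global optima in every dimension. Changing the pattern never helps. It is strictly harmful in every dimension except three, where a hidden symmetry allows certain changes at no cost.

***General framework —*** A tracer in $\mathbb R^d$, $d\ge2$, obeys

$$\dot{\mathbf r}=\mathsf M(t)\mathbf r+\sqrt{2D}\,\boldsymbol\xi(t),\qquad 0\le t\le T, \tag{1}$$

where $\boldsymbol\xi$ is standard white noise. A *protocol* is any deterministic, square-integrable, traceless matrix function $\mathsf M(t)$. Its values at different times need not commute. With strain rate $\mathsf S=(\mathsf M+\mathsf M^{\sf T})/2$ and viscosity $\eta$, the dissipation per unit volume and its dimensionless form are

$$\sigma=2\eta\int_0^T\!dt\,\operatorname{Tr}\mathsf S^2,\qquad s=\frac{\sigma T}{\eta}. \tag{2}$$

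Given $\mathbf r(0)$, the final position is Gaussian with covariance $\Sigma$. As in Ref. [7], the mixing efficiency is the information erased in excess of pure diffusion, $\Delta I=\frac12\ln[\det\Sigma/(2DT)^d]$.

Let $\dot{\mathsf F}=\mathsf M\mathsf F$ with $\mathsf F(0)=\mathbb I$, and put $\mathsf G=(\mathsf F^{\sf T}\mathsf F)^{-1}$. This matrix is positive definite with unit determinant. We have $\Sigma=2D\,\mathsf F(T)(\int\mathsf G\,dt)\mathsf F(T)^{\sf T}$ and $\dot{\mathsf G}=-2\mathsf F^{-1}\mathsf S\mathsf F^{-\sf T}$, so

$$\Delta I=\frac12\ln\det\Big(\frac1T\int_0^T\!dt\,\mathsf G\Big),\qquad s=\frac T2\int_0^T\!dt\,\operatorname{Tr}(\dot{\mathsf G}\mathsf G^{-1})^2. \tag{3}$$

Both quantities are independent of the unit of time. Both are unchanged by a constant congruence $\mathsf G\to\mathsf C\mathsf G\mathsf C^{\sf T}$ with $|\det\mathsf C|=1$.

We identify protocols that differ by a time-dependent orthogonal change of frame, $\mathsf M\to\mathsf R\mathsf M\mathsf R^{\sf T}+\dot{\mathsf R}\mathsf R^{\sf T}$. Protocols then correspond one-to-one to paths $\mathsf G$ of finite $s$, modulo constant congruence. To recover a protocol from a path, arrange $\mathsf G(0)=\mathbb I$ and take $\mathsf F=\mathsf G^{-1/2}$.

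By *time reversal* we mean running the flow backwards, $\mathsf M(t)\to-\mathsf M(T-t)$, the operation called $\mathcal{PT}$ in Ref. [7]. It sends $\mathsf G(t)$ to $\mathsf G(T-t)$ and preserves both $s$ and $\Delta I$.

***Optimal protocols under fixed dissipation —*** Fix $s>0$. Appendix A shows that a maximiser of $\Delta I$ exists and that every maximiser can be brought to the diagonal form $\mathsf G=\operatorname{diag}(g_i)$, $\mathsf M=\frac12\operatorname{diag}(p_i)$. In a suitable unit of time, in which the duration is $L$, it solves

$$\dot g_i=-p_ig_i,\qquad \dot p_i=g_i-\bar g,\qquad p_i(0)=p_i(L)=0. \tag{4}$$

A bar denotes the average over the $d$ axes, and $\prod_i g_i=1$, $\bar p=0$. The energy $H=\frac12\overline{p^2}+\bar g$ is conserved. By the boundary conditions, all $g_i$ have the same time average $Z$. Every solution of (4) therefore satisfies

$$s=\frac{dL}{2}\int_0^L\!dt\,\overline{p^2},\qquad \Delta I=\frac d2\ln Z,\qquad Z=H-\frac{s}{dL^2}. \tag{5}$$

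Call each distinct trajectory $(p_i,g_i)$ a *branch*; several axes may share one. The simplest nontrivial solutions have two branches, with $k$ axes stretched and $d-k$ compressed. Set

$$a=\sqrt{\frac{d-k}{k}},\qquad \mathsf N_k=\operatorname{diag}(\underbrace{a,\dots,a}_{k},-a^{-1},\dots,-a^{-1}).$$

For $\mathsf G=e^{z\mathsf N_k}$, Eq. (4) becomes

$$\ddot z=-W'(z),\qquad W(z)=\frac{e^{az}+a^2e^{-z/a}}{1+a^2}. \tag{6}$$

Consider the half-oscillation at energy $H>1$ from the turning point $z_+>0$ to the turning point $z_-<0$. Its action, duration and dissipation are

$$J_k(H)=\int_{z_-}^{z_+}\!dz\,\sqrt{2(H-W)},\qquad L=\partial_HJ_k,\qquad s=\frac d2LJ_k. \tag{7}$$

Each $s>0$ determines exactly one $H$ (Appendix E). In physical time, the corresponding protocol is

$$\mathsf M_k(t)=-\frac12\,\mathsf N_k\,\partial_t\big[z(Lt/T)\big]. \tag{8}$$

Our main result is that, *for every $d\ge2$ and $s>0$, the complete list of global optima is as follows.*

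*(i) For even $d$, the only optimum is $\mathsf M_{d/2}$. It is invariant under time reversal.*

*(ii) For odd $d\ge5$, there are exactly two optima, $\mathsf M_{(d-1)/2}$ and $\mathsf M_{(d+1)/2}$. Time reversal exchanges them.*

*(iii) For $d=3$, the optima form an arc joining uniaxial extension $\mathsf M_1$ to biaxial extension $\mathsf M_2$. They are obtained by starting (4) from rest at any point with the same energy $H$ as $\mathsf M_1$, and running it for the same time $L$. Only the two endpoints have a fixed pattern. Exactly one point of the arc is invariant under time reversal.*

The main step is to discard all other solutions of (4). Appendix B shows that distinct branches of an optimum have strictly ordered $p_i$ on $(0,L)$. Appendix C deduces that there are at most three branches, and Appendix D excludes three when $d\ge4$. For $d\ne3$, an optimum thus has two branches and does not come to rest before $L$, so it is one of the $\mathsf M_k$.

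Appendix E shows that $k=\lfloor d/2\rfloor$ and $k=\lceil d/2\rceil$ are strictly better than all other $k$. Time reversal maps $\mathsf M_k$ to $\mathsf M_{d-k}$, and no change of frame alters the number of positive strain rates. This gives (i) and (ii).

***Hidden symmetry in three dimensions —*** For $d=3$, writing $g_i=e^{x_i-x_{i+1}}$ turns (4) into the periodic three-particle Toda lattice [10]. This system has a conserved quantity that is cubic in the momenta [11]. We prove (iii) using the symmetry it generates, which we verify directly.

The rest states of energy $H>1$ form the curve

$$\mathcal C_H=\{g_i>0:\ g_1g_2g_3=1,\ \bar g=H\}.$$

In the coordinates $\ln g_i$, it is closed and convex and surrounds the origin. Let $(i,j,l)$ run over the cyclic permutations of $(1,2,3)$. The vector field $\partial_\epsilon\ln g_i=g_j-g_l$ is tangent to $\mathcal C_H$ and does not vanish there, so a single orbit sweeps out the whole curve. Start the dynamics (4) from rest at each point of this orbit. We claim that, at all times,

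$$\partial_\epsilon\ln g_i=\chi_i\equiv g_j-g_l-p_i(p_j-p_l),\qquad \partial_\epsilon p_i=\phi_i-\bar\phi, \tag{9}$$

where $\phi_i=g_i(p_j-p_l)$. Indeed, (4) and $\sum_ip_i=0$ give $\dot\phi_i=g_i\chi_i$ and

$$\dot\chi_i=p_lg_j-p_jg_l+\bar g\,(p_j-p_l)-\phi_i=\bar\phi-\phi_i .$$

The right-hand sides of (9) therefore solve the linearisation of (4). They have the correct initial values, which proves the claim.

At fixed $t$, the second equation in (9) is linear and homogeneous in $p$. If one member of the family is at rest, then all are. Moreover,

$$\partial_\epsilon\tfrac12\sum_ip_i^2=\sum_ip_i\phi_i=-\partial_t\sum_i\phi_i,$$

which integrates to zero between two rest times. Hence all members share the same first return time $L$ and, by (5), the same $s$ and $\Delta I$.

By Appendix B, an optimum ends at its first return to rest. Its curve $\mathcal C_H$ contains a point with $g_1>g_2=g_3$, which generates the half-oscillation with $k=1$. Thus $H$ is the unique energy that (7) assigns to $s$, and every point of $\mathcal C_H$ generates an optimum.

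The principal strain rates $p_i/2$ do not depend on the frame, and $\dot p_i(0)=g_i(0)-H$. Two points of $\mathcal C_H$ therefore give the same protocol exactly when they differ by a permutation. This leaves the arc $g_1\ge g_2\ge g_3$, whose endpoints are $\mathsf M_1$ and $\mathsf M_2$. At an interior point, the ratio $(p_2-p_3)/(p_1-p_2)$ increases strictly in time [Eq. (D1)], so the pattern changes as the protocol runs.

Finally, time reversal is a continuous involution of the arc that exchanges its endpoints. It reverses the order along the arc and so has exactly one fixed point. This proves (iii).

***Bounds on mixing efficiency —*** It follows (Appendix E) that every protocol with dissipation $s>0$ obeys the sharp bound

$$\Delta I\le\Phi_d(s)\equiv\frac d2\ln\max_{H\ge1}\Big[H-\frac{d}{4s}J_k(H)^2\Big],\qquad k=\lfloor d/2\rfloor. \tag{10}$$

For even $d$ we have $W=\cosh z$, and the optimum consists of $d/2$ copies of the planar pure-shear protocol of Ref. [7]. Put $H=(1+m)/(1-m)$, and let $K$ and $E$ be the complete elliptic integrals of parameter $m$. Then $L=2K\sqrt{1-m}$ and $J_k=8(K-E)/\sqrt{1-m}$, so

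$$s=8d\,K(K-E),\qquad \Phi_d=\frac d2\ln\Big[\frac{2E}{(1-m)K}-1\Big]. \tag{11}$$

For $d=2$, this is a closed form for the bound computed numerically in Ref. [7].

For $d=3$, the variable $w=e^{-z/\sqrt2}$ obeys $3\dot w^2=3Hw^2-2w^3-1$. Let $w_1>w_2>0>w_3$ be the roots of this cubic, and set $m=(w_1-w_2)/(w_1-w_3)$. In physical time,

$$\mathsf M_1=\frac{\dot w}{w}\operatorname{diag}\big(1,-\tfrac12,-\tfrac12\big),\qquad w=w_1-(w_1-w_2)\operatorname{cd}^2\!\Big(\frac{Kt}{T}\,\Big|\,m\Big). \tag{12}$$

Since $L^2=6K^2/(w_1-w_3)$ and $Z$ is the time average of $w$,

$$\Phi_3=\frac32\ln Z,\qquad Z=w_3+(w_1-w_3)\frac EK,\qquad s=\frac{18K^2(H-Z)}{w_1-w_3}. \tag{13}$$

A planar flow is never optimal in three dimensions. If one $p_i$ vanished identically, then $\bar g=g_i$ would be constant, and energy conservation would force $p\equiv0$. Hence $\Phi_3(s)>\Phi_2(s)$ for all $s>0$.

From (7), $J_k\simeq\pi(H-1)$ as $H\to1$ and $J_k\simeq\sqrt{2H}\,(a+a^{-1})\ln H$ as $H\to\infty$. At fixed $d$, Eq. (10) then gives [12]

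$$\Phi_d\simeq\frac{s}{2\pi^2}\quad(s\to0),\qquad \Phi_d\simeq\sqrt{\frac{k(d-k)}{2d}\,s}\quad(s\to\infty). \tag{14}$$

Erasing a large amount of information with a linear flow therefore costs at best $\sigma\simeq3\eta\,\Delta I^2/T$ in three dimensions, compared with $4\eta\,\Delta I^2/T$ in the plane.

***Conclusion —*** Among linear flows at fixed dissipation, one well-chosen pattern with a modulated amplitude does as well as full control of the velocity gradient. That pattern divides the axes as evenly as possible between stretching and compression. In odd dimensions an even division is impossible, and the optimum selects a direction of time. This is an exactly solved instance of the kind of symmetry breaking sought in Ref. [7].

Three dimensions are exceptional because the optimality equations have an additional symmetry, which carries uniaxial into biaxial extension without loss. A comparable continuum of optimisers occurs in the three-species ABC model at equal densities and low temperature [13].

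We have not treated walls, spatially nonlinear flows, or a constraint on total shear. Protocols that must return the fluid to its initial shape also remain open, since our reduction to fixed principal axes uses the free endpoints.

## End Matters

### Appendix A: Derivation of Eq. (4)

We maximise $\Delta I$ over paths with dissipation at most $s$. By (3), the dissipation is proportional to the Dirichlet energy for the complete invariant metric on positive definite matrices. Admissible paths with $\mathsf G(0)=\mathbb I$ therefore stay in a compact set and have derivatives bounded in $L^2$.

A maximising sequence has a subsequence that converges uniformly, with weakly convergent derivatives. Under this convergence $\Delta I$ is continuous and the dissipation is lower semicontinuous, so a maximiser exists. It is not constant, because every nonconstant diagonal path has $\Delta I>0$ by Jensen's inequality.

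Now use a congruence to arrange $\int\mathsf G\,dt=TZ\,\mathbb I$. For a smooth traceless $\mathsf X(t)$, the variation $\mathsf G\to e^{\epsilon\mathsf X}\mathsf Ge^{\epsilon\mathsf X^{\sf T}}$ gives

$$\delta\Delta I=\frac1{TZ}\int\!dt\,\operatorname{Tr}(\mathsf X\mathsf G),\qquad \delta s=2T\int\!dt\,\operatorname{Tr}(\dot{\mathsf X}\dot{\mathsf G}\mathsf G^{-1}).$$

Neither functional vanishes identically on a nonconstant path. Hence the constraint is saturated and its multiplier is positive. Since $\mathsf X$ is free at the endpoints, there is $\kappa>0$ such that

$$\partial_t(\dot{\mathsf G}\mathsf G^{-1})=-\kappa\Big(\mathsf G-\frac{\operatorname{Tr}\mathsf G}{d}\,\mathbb I\Big),\qquad \dot{\mathsf G}(0)=\dot{\mathsf G}(T)=0. \tag{A1}$$

The right-hand side is continuous, so this weak equation holds classically.

An orthogonal congruence diagonalises $\mathsf G(0)$ and preserves (A1). Because $\dot{\mathsf G}(0)=0$, uniqueness for the initial value problem keeps $\mathsf G$ diagonal. Rescaling time so that $\kappa=1$ gives (4). Its solutions are analytic, and they exist for all times by energy conservation.

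### Appendix B: Two necessary conditions for optimality

We use a duality in the spirit of Clarke's dual action principle [14]. In Appendices B–D, integrals without limits are over $t\in[0,L]$, and $\|p\|^2=\sum_i\int p_i^2$.

Let $(p,g)$ be optimal. Take positive, piecewise continuous functions $f_i$ with $\int f_i=LZ$. Put $P_i(t)=\int_0^t(f_i-\bar f)$, and suppose $P\ne0$. Define $q$ by $q(0)=0$ and $\dot q=-\|p\|P/\|P\|$. The path $\operatorname{diag}(e^{q_i})$ has unit determinant and dissipation $s$. Jensen's inequality gives

$$\ln\Big(\frac1L\int e^{q_i}\Big)\ge\ln Z+\frac1{LZ}\int f_i(q_i-\ln f_i).$$

Also $\sum_i\int f_iq_i=-\sum_i\int P_i\dot q_i=\|p\|\|P\|$. Since this path cannot beat the optimum,

$$\|p\|\,\|P\|\le\sum_i\int f_i\ln f_i. \tag{B1}$$

Equality forces $f_i\propto e^{q_i}$ almost everywhere. Equality does hold for $f=g$, because then $P=p$ and $\sum_i\int g_i\ln g_i=\sum_i\int\dot p_i\ln g_i=\|p\|^2$.

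*Ordering.* Sort the functions $F_i(t)=\int_0^tg_i$ at each time, and let $f_i$ be the derivatives of the sorted functions. Both sides of (B1) keep the values they have at $f=g$. Equality therefore holds, and the sorted functions have no corners.

Suppose that two distinct branches had $p_i=p_j$, and so $F_i=F_j$, at an interior time. By uniqueness for (4), $g_i\ne g_j$ there. The maximum of the functions meeting at that point would then have a corner, a contradiction. Thus distinct branches have strictly ordered $p_i$ on $(0,L)$. Uniqueness also shows that their $g_i$ differ at both endpoints.

*Stability.* Let $\phi_i\in C^1[0,L]$ vanish at the endpoints and satisfy $\sum_i\int p_i\phi_i=0$. For $f=g+\epsilon\dot\phi$ we have $P=p+\epsilon(\phi-\bar\phi)$. Expanding (B1) to second order gives

$$Q[\phi]\equiv\sum_i\int\Big[(\phi_i-\bar\phi)^2-\frac{\dot\phi_i^2}{g_i}\Big]\le0. \tag{B2}$$

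### Appendix C: An optimum has at most three branches

Take any three branches of an optimum, labelled so that $p_1>p_2>p_3$, and put $u=p_1+p_2+p_3$. Let

$$\Gamma(p,t)=c+bp-\lambda p^2$$

be the polynomial through the three points $(p_i,g_i)$. Differentiating $g_i=\Gamma(p_i,t)$ shows that the left-hand side of (C1) below vanishes at each $p_i$. It has degree at most three in $p$, and matching the cubic coefficient gives

$$\Gamma_t+(\Gamma-\bar g)\Gamma_p+p\Gamma=-\lambda(1-2\lambda)\prod_{i=1}^3(p-p_i). \tag{C1}$$

The coefficient of $p^2$ reads

$$\dot\lambda=b(1-3\lambda)-\lambda(1-2\lambda)u. \tag{C2}$$

We first show that

$$0<\lambda<\tfrac12\quad\text{on }(0,L). \tag{C3}$$

About $t=0$, $g_i$ is even and $p_i$ is odd. Taylor expansion of (4) gives

$$g_i=c_0(t)+\Big(\frac1t-\frac{\bar g(0)\,t}{3}\Big)p_i-\frac{p_i^2}{3}+O(t^4),$$

with $c_0$ independent of $i$. The differences $p_i-p_j$ are of exact order $t$, so $\lambda=\frac13+O(t^2)$ and $b=1/t+O(t)$. The same expansions hold at $L$, with $t-L$ in place of $t$.

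Suppose $\lambda$ vanishes somewhere, and let $t_1\le t_2$ be its first and last zeros. At a zero, $\dot\lambda=b$ and $g_1-g_2=b(p_1-p_2)$. The first relation gives $b(t_1)\le0\le b(t_2)$. But $g_1/g_2$ decreases strictly, so the second forces $t_1=t_2$ and $b=0$ there. This point is a minimum of $\lambda$. Yet (C2) and the linear coefficient of (C1) give $\ddot\lambda=\dot b=-g_1<0$, a contradiction.

Suppose instead that $\lambda=\frac12$ somewhere, first at $t_1$ and last at $t_2$. At such times $\dot\lambda=-b/2$, so again $b(t_1)\le0\le b(t_2)$. The quantities $h_i=g_i+p_i^2/2$ satisfy $h_1-h_2=b(p_1-p_2)$ at these times, while $\dot h_1-\dot h_2=-\bar g(p_1-p_2)<0$ throughout. Hence $t_1=t_2$ and $b=0$ there. This point is a maximum of $\lambda$, yet $\ddot\lambda=-\dot b/2=\bar g/2>0$. This proves (C3).

Now let $\beta_i=\Gamma_p(p_i,t)$ and $\psi_i=\exp\int_{L/2}^t\beta_i$. By the endpoint expansions, $\psi_i$ extends to a $C^1$ function that vanishes at $0$ and $L$. Define $\mathcal L_i\psi=\partial_t(\dot\psi/g_i)+\psi$. Differentiating (C1) in $p$ at $p_i$ gives

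$$\frac{g_i\,\mathcal L_i\psi_i}{\psi_i}=\dot\beta_i+\beta_i^2+p_i\beta_i+g_i=-\lambda(1-2\lambda)\prod_{j\ne i}(p_i-p_j). \tag{C4}$$

By (C3), this is positive for the middle branch of the triple and negative for the outer two.

If there were four ordered branches, the second would be the middle one of $(1,2,3)$ and an outer one of $(2,3,4)$. We would obtain positive functions $\psi,\tilde\psi$, vanishing at the endpoints, with $\mathcal L_2\psi>0>\mathcal L_2\tilde\psi$. This contradicts $\int\tilde\psi\,\mathcal L_2\psi=\int\psi\,\mathcal L_2\tilde\psi$. Hence there are at most three branches.

If there are three, the middle one carries a single axis. Otherwise we could take $\phi=\pm\psi_2$ on two of its axes and zero on all others. Then $Q=2\int\psi_2\mathcal L_2\psi_2>0$, contrary to (B2).

### Appendix D: Three branches require $d=3$

Suppose an optimum has three branches, with multiplicities $n_1$, $n_2=1$ and $n_3$. Here $(i,j,l)$ runs over the cyclic permutations of the branch labels, while a bar still averages over all axes. Put $x=p_1-p_2$, $y=p_2-p_3$ and $V=xy(x+y)$. The relation $\dot p_i-\dot p_j=(p_i-p_j)[b-\lambda(p_i+p_j)]$ gives

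$$U\equiv x\dot y-y\dot x=-\sum_ig_i(p_j-p_l)=\lambda V>0, \tag{D1}$$

so $y/x$ increases strictly. The same relation and (C2) give $\dot V=(3b-2\lambda u)V$ and $\dot U=(b-\lambda u)V$. Therefore

$$\partial_t(V-3U)=uU,\qquad \int uU=0. \tag{D2}$$

For $d=3$ we have $u=0$, and $V-3U$ is the cubic Toda integral.

Assume from now on that $d\ge4$. Since $\sum_in_ip_i=0$,

$$u=\frac{3n_3-d}{d}\,y-\frac{3n_1-d}{d}\,x.$$

The two fractions sum to $(d-3)/d>0$ and $y/x$ is strictly increasing, so $u\not\equiv0$. By (D2), $u$ must change sign, which requires both fractions to be positive. Thus $u$ changes sign exactly once, from negative to positive, at some time $t_*$.

Next we show that $R=g_1g_2g_3\,\overline{p/g}\,/\,U$ increases strictly. The logarithmic derivative of $g_1g_2g_3/U$ is $-b/\lambda$, and $\partial_t(p_i/g_i)=(g_i-\bar g+p_i^2)/g_i$. Every axis lies on the parabola $\Gamma$, so $\lambda p_i^2-bp_i=c-g_i$ and $c=\bar g+\lambda\overline{p^2}$. Hence

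$$\dot R=\frac{g_1g_2g_3}{\lambda U}\Big[(1-\lambda)\big(\bar g\;\overline{1/g}-1\big)+\lambda\,\overline{p^2}\;\overline{1/g}\Big]>0, \tag{D3}$$

where we used (C3) and $\bar g\,\overline{1/g}\ge1$.

We now test (B2) with an analogue of the Toda symmetry (9). On each axis of branch $i$, take

$$\phi_i=g_i\tau_i,\qquad \tau_i=\frac{p_j-p_l}{n_i}.$$

This choice is admissible because $\sum_in_ip_i\phi_i=\dot U$ integrates to zero. Integration by parts gives $\int\dot\phi_i^2/g_i=\int[g_i\dot\tau_i^2+g_i(g_i-\bar g)\tau_i^2]$, and so

$$Q=\int\sum_i\Big[\frac{n_in_j}{d}\,g_ig_j(\tau_i-\tau_j)^2-n_ig_i\dot\tau_i^2\Big].$$

Since $n_i\dot\tau_i=g_j-g_l$, a second integration by parts gives

$$\int\sum_in_ig_i\dot\tau_i^2=\int\sum_ig_ig_j(\dot\tau_i-\dot\tau_j)=\int\sum_ig_ig_j(p_i+p_j)(\tau_i-\tau_j).$$

Finally, $\sum_in_ip_i=0$ implies $n_in_j(\tau_i-\tau_j)/d=-p_l$. Substituting this and using (D2), we obtain

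$$Q=\frac{d^2}{n_1n_2n_3}\int uUR=\frac{d^2}{n_1n_2n_3}\int uU\,[R-R(t_*)]>0. \tag{D4}$$

The inequality holds because $u$ and $R-R(t_*)$ have the same sign. It contradicts (B2), so no optimum has three branches when $d\ge4$.

### Appendix E: Proof of Eq. (10)

*The dissipation determines $H$.* We show that $LJ_k=(L\sqrt H)(J_k/\sqrt H)$ increases strictly from $0$ to $\infty$. The factor

$$J_k/\sqrt H=\int dz\,\sqrt{2(1-W/H)_+}$$

does so. It therefore suffices to show that the positive factor $L\sqrt H$ is nondecreasing. We adapt Schaaf's argument for period functions [15].

Put $\Lambda=\ln W$ and $\rho=\sqrt{2\ln H}$, and use the smooth coordinate $\zeta=\operatorname{sgn}(z)\sqrt{2\Lambda}$. Then

$$L\sqrt H=\int_0^1\!d\theta\,\big[z_\zeta(\rho\theta)+z_\zeta(-\rho\theta)\big]\frac{\rho}{\sqrt{2\big(1-e^{-\rho^2(1-\theta^2)/2}\big)}}. \tag{E1}$$

The fraction increases with $\rho$. The bracket is positive, and it is nondecreasing in $\rho$ if $z_\zeta$ is convex.

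To prove convexity, let $v=\Lambda'$ and $\alpha=a-1/a$. Then $v$ has the sign of $z$, and $v'=1+\alpha v-v^2=(a-v)(v+1/a)>0$. Put $\nu=1+v^2+2v'>0$. Starting from $z_\zeta=\zeta/v$, differentiation gives

$$\partial_z z_{\zeta\zeta}=\frac{\nu v'}{v^4}\Big(2\Lambda-\frac{3v^2}{\nu}\Big),\qquad \partial_z\Big(2\Lambda-\frac{3v^2}{\nu}\Big)=\frac{2v^3}{\nu^2}\big(3+\alpha^2-\alpha v+v^2\big).$$

The function $2\Lambda-3v^2/\nu$ vanishes at $z=0$ and its derivative has the sign of $z$. It is therefore nonnegative, and $z_\zeta$ is convex.

Each $s>0$ thus determines one $H$ through (7). Since $\partial_HJ_k^2=2LJ_k$, this $H$ is also the maximiser of the strictly concave function $H-(d/4s)J_k^2$. By (5), the protocol $\mathsf M_k$ has

$$Z=\max_{H\ge1}\Big[H-\frac{d}{4s}J_k(H)^2\Big]. \tag{E2}$$

*The most even division is best.* The reflection $z\to-z$ exchanges $a$ and $1/a$. Hence $J_k=J_{d-k}$, and we may take $a\ge1$. Let $\ell(h)=z_+(h)-z_-(h)$ be the width of the interval $\{W\le h\}$, so that

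$$J_k(H)=\int_1^H\frac{\ell(h)\,dh}{\sqrt{2(H-h)}}.$$

Treat $a$ as a continuous parameter. Then $\partial_az_\pm=-Y(z_\pm)$, where (6) gives

$$Y(z)\equiv\frac{\partial_aW}{W'}=\frac za\coth\frac{(a+a^{-1})z}{2}-\frac{2}{1+a^2}.$$

This function is even and strictly increasing in $|z|$. For $a>1$ and $z>0$,

$$W(z)-W(-z)=\frac{2\,[\sinh(az)-a^2\sinh(z/a)]}{1+a^2}>0.$$

Thus $z_+<|z_-|$, and $\partial_a\ell=Y(z_-)-Y(z_+)>0$.

For every $H>1$, the action $J_k(H)$ is therefore smallest exactly at $k=\lfloor d/2\rfloor$ and $k=\lceil d/2\rceil$. By (E2), these values of $k$ give a strictly larger $\Delta I$ than all others. In every dimension some $\mathsf M_k$ is a global optimum, by Appendices B–D for $d\ne3$ and by (iii) for $d=3$. This proves Eq. (10) and completes the proof of (i) and (ii).
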